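# Quantization Doubles the Dimension Seen by Wiener Process-Based LID Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Local intrinsic dimension (LID) estimators such as LIDL and FLIPD read the dimension off the density of a diffused dataset. They are exact on a flat manifold with uniform density, but stored datasets are rounded to a grid. In this paper, we determine what rounding does to them. With grid step $q$, a $d$-dimensional plane spread evenly over the coordinates of $\mathbb R^D$ is typically reported as $2d$-dimensional at all noise levels $q\ll\sqrt t\ll q\sqrt{D/d}$. We give matching lower and upper bounds on the bias and extend the doubling to curved manifolds. We also prove that on flat uniform data no position of the grid creates a plateau above $2d$. For a typical grid, Laplace noise removes the effect.

## 1 Introduction

Recent LID estimation methods apply a Wiener process to a dataset and watch how its density $\rho_t$ changes at a data point. LIDL (Tempczyk et al. 2022) fits the slope of $\log\rho_t$ against $\log\sqrt t$, and FLIPD (Kamkari et al. 2024) computes the corresponding derivative.

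Tempczyk et al. (2025) derived the bias of these methods on flat manifolds in closed form. For a uniform density it vanishes at every $t$. They named the quantization step as a floor for useful values of $\sqrt t$, and left open how quantization affects the estimate.

We show that the actual floor is higher by a factor of $\sqrt{D/d}$. Between the two floors the estimate is stable in $t$, so it looks trustworthy, but it equals twice the dimension.

The mechanism is simple. Move along the manifold by a vector $h$ whose coordinates are all smaller than the step $q$. The $i$-th rounded coordinate changes with probability $|h_i|/q$, so the *squared* distance between the rounded points is about $q\|h\|_1$. A ball of radius $r$ therefore has mass proportional to $r^{2d}$.

**Contribution.**

1. We give an explicit formula for the estimate on any quantized distribution, for a typical grid, with an error independent of $D$ (Theorem 4.1).
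2. We prove that the bias on evenly spread planes has exact order $\min\{d,\,q^2D/t\}$, with a plateau of the estimate at $2d$ (Theorem 5.1, Corollary 5.2). The plateau persists under curvature and non-uniform density (Theorem 5.3).
3. We prove that $2d$ is the highest possible plateau on flat uniform data for *every* grid (Theorem 5.4). Without flatness this fails: a round circle can show any dimension above 2.
4. We show that Laplace noise works down to a constant multiple of the step (Corollary 5.5).

## 2 Related work

Leung, Hosseinzadeh, and Loaiza-Ganem (2025) proved that FLIPD is consistent on curved manifolds as $t\to0$, and asked which other noise distributions can be used. Seo, Jeong, and Kim (2026) proved an $O(t)$ bias bound and minimax sampling rates. Like the formulas of Tempczyk et al. (2025), these results concern unrounded data. We know of no earlier analysis of LIDL or FLIPD under quantization.

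**Distances in discrete data.** Three earlier observations are close to our mechanism.

1. Jacques (2015) showed that randomly shifted quantization of Gaussian projections preserves distances measured in $\ell_1$, while small $\ell_2$ distances are replaced by their square roots. The expectation in (3) below is this Buffon's needle computation.
2. Donoho and Grimes (2005) found a square-root law for images with sharp edges. There the manifold is already non-smooth before any rounding.
3. Macocco et al. (2023) estimate the dimension of lattice data by counting points in $\ell_1$ balls.

The classical tools used in our proofs are stated where they are needed.

## 3 Typical and aligned grids

We take the step as the unit of length. For a general step, replace $t$ by $t/q^2$. A grid is described by its position $b\in[0,1)^D$, and it rounds each coordinate:
$$Q(x)=\lfloor x+b\rfloor .$$
The same $b$ is used for the whole dataset. If the data have distribution $\mu$, the algorithm diffuses the image of $\mu$ under $Q$ and evaluates the density at the stored point $Q(x)$. We assume that this density is known exactly. As in Tempczyk et al. (2025), we allow $\mu$ to be Lebesgue measure on a plane, and call it uniform.

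A statement about a *typical* grid is one in expectation $\mathbb E$ over uniform $b$. For almost every plane, this is the same as fixing any grid and averaging over the data points (Appendix A).

A grid can also be *aligned* with the data. For example, all pixels of a constant background cross their thresholds together when its brightness changes. Theorem 5.4 covers all grids, including these.

The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence on parameters.

## 4 Wiener process on a quantized dataset

It costs nothing to treat noise with density proportional to $\exp(-\lambda\|z\|_p^p)$, where $1\le p\le2$. Its scale is $s=(p\lambda)^{-1/p}$. The Wiener process has $p=2$ and $\lambda=1/(2t)$. Put
$$H(y)=\|Q(y)-Q(x)\|_p^p,\qquad Z(\lambda)=\int e^{-\lambda H}\,d\mu .$$
The perturbed density $\rho$ at $Q(x)$ is a constant times $s^{-D}Z(\lambda)$, so the FLIPD estimate is
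$$\hat d=D+s\,\partial_s\log\rho=-p\lambda\,\partial_\lambda\log Z(\lambda).\tag{1}$$
For the Wiener process we write $Z_t$ and $\hat d_t$. In the notation of Tempczyk et al. (2025), $\hat d_t=D+\beta_t$. The LIDL estimate from two times $t<T$ is
$$\hat d_{t,T}=\frac{2\log(Z_T/Z_t)}{\log(T/t)} .\tag{2}$$
It is the average of FLIPD over $[t,T]$ in logarithmic time. Regression over more times gives a convex combination of such slopes.

Let $w$ be the piecewise linear function with $w(k)=|k|^p$ at the integers, and let $W(z)=\sum_i w(z_i)$. Both are even and convex. For a typical grid,
$$\mathbb E H(y)=W(y-x).\tag{3}$$
This suggests replacing the noise kernel by the *effective kernel* $e^{-\lambda W}$. Define
$$\bar Z(\lambda)=\int e^{-\lambda W(y-x)}\,d\mu(y),\qquad \bar d=-p\lambda\,\partial_\lambda\log\bar Z(\lambda).$$
In Appendix B we justify the replacement for arbitrary data.

**Theorem 4.1.** *Let $0<\lambda\le1/16$, and suppose that $0<\bar Z(\lambda/2)\le e^m\bar Z(\lambda)<\infty$ with $m\ge1$. Put $\varepsilon=\lambda m+\sqrt{\lambda m}$. Then*
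$$0\le\mathbb E\log\frac{Z(\lambda)}{\bar Z(\lambda)}\le4\lambda m,\qquad \mathbb E\Big|\log\frac{Z(\lambda)}{\bar Z(\lambda)}\Big|\le C\varepsilon,\qquad \mathbb E|\hat d-\bar d|\le Cm\varepsilon .$$
*If $\mu$ is uniform on a $d$-plane through $x$, one may take $m=d$, and $\mathbb E|\hat d-\bar d|\le Cd\sqrt\lambda$.*

## 5 From the effective kernel to LID estimation

### 5.1 Bias of LIDL

Consider a $d$-plane with direction space $V$ and orthogonal projection $P_V$. Its *leverage scores* are $\ell_i=\|P_Ve_i\|^2$, and they sum to $d$. Put $\ell=\max_i\ell_i\ge d/D$. We call the plane *evenly spread* if $\ell=O(d/D)$. A uniformly random plane has $\ell\le C(d+\log D)/D$ with high probability (Candès and Recht 2009).

Theorems 5.1 and 5.3 are proved in Appendix C.

**Theorem 5.1.** *Let $\mu$ be uniform on any $d$-plane in $\mathbb R^D$, and let $t\ge8$. Then $\mathbb E|\hat d_t-\bar d_t|\le Cd/\sqrt t$, and*
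$$2d-7d\,e^{-1/(8t\ell)}\ \le\ \bar d_t\ \le\ 2d,\tag{4}$$
$$\frac{d}{64(1+24t\ell)}\ \le\ \bar d_t-d\ \le\ \frac D{4t}.\tag{5}$$

Thus $\hat d_t/d\to2$ in mean whenever $t\to\infty$ and $t\ell\to0$, however $d$ and $D$ vary. Without rounding, the estimate would be exactly $d$.

**Corollary 5.2.** *If moreover $t\ge C$ and $\ell\le1/C$, then*
$$c\min\Big\{d,\frac d{t\ell}\Big\}\ \le\ \mathbb E\,\hat d_{t,4t}-d\ \le\ C\min\Big\{d,\frac Dt\Big\}.$$

*Proof.* By the first bound of Theorem 4.1, $\mathbb E\hat d_{t,4t}$ is within $3d/t$ of the logarithmic average of $\bar d$ over $[t,4t]$. Apply (4) and (5). The error $3d/t$ is at most half of $d/(64(1+96t\ell))$ once $384(1/t+96\ell)\le1$. ∎

For evenly spread planes the two bounds match. A small relative bias requires $\sqrt t\gg\sqrt{D/d}$, and a small absolute bias requires $\sqrt t\gg\sqrt D$.

Next, consider a smooth family of images with $D$ pixels and amplitude $L\ge1$, measured in grey levels. Let $f$ map the unit ball of $\mathbb R^d$ to $\mathbb R^D$. Assume that the first and second derivatives of each $f_i$ are bounded by $K$, and that
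$$\|f(u)-f(0)\|_1\ge D\|u\|/K .$$
Put $x=Lf(0)$. Let $\mu$ be the image under $Lf$ of a $K$-Lipschitz density that equals $1$ at the origin. We may add any measure of mass at most $K$ lying at $\ell_1$-distance at least $LD/K$ from $x$, which represents the rest of the dataset.

**Theorem 5.3.** *For $1\le p\le2$ and $1/D\le\lambda\le1/16$,*
$$\mathbb E|\hat d-pd|\le C_{d,K}\Big(\sqrt\lambda+\frac1{\lambda D}\Big).$$
*In particular, $\mathbb E|\hat d_t-2d|\le C_{d,K}\,(t^{-1/2}+t/D)$ for $8\le t\le D/2$.*

Increasing the resolution of the images therefore lengthens the false plateau.

An aligned grid can cut a piece of a plane along an arbitrary arrangement of hyperplanes, so it might seem able to do more damage. In Appendix D we prove that it cannot raise the plateau.

**Theorem 5.4.** *Let $\mu$ be the uniform probability measure on a $d$-dimensional compact convex subset of $\mathbb R^D$. For every grid and all $0<t<T$,*
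$$\int\big(\hat d_{t,T}(x)-2d\big)_+\,d\mu(x)\le\frac{C_d}{\log(T/t)} .$$

Finally, Theorem 5.3 singles out $p=1$ as the only exponent in $[1,2]$ that gives the right dimension. For this exponent $W(z)=\|z\|_1$, so $\bar d$ is exactly the estimate on the *unrounded* data, whatever their distribution. On a plane $\bar Z(\lambda)\propto\lambda^{-d}$, and Theorem 4.1 gives the following.

**Corollary 5.5.** *With Laplace noise of scale $s\ge16$, the uniform measure on any $d$-plane in any $\mathbb R^D$ satisfies $\mathbb E|\hat d-d|\le Cd/\sqrt s$.*

### 5.2 LIDL examples

Here $p=2$. For a product of measures on disjoint blocks of coordinates, $Z_t$ multiplies and the estimates add.

**Blocks of pixels on a typical grid.** Split the pixels into $d$ blocks of size $n=D/d$, each with its own brightness parameter. Put $\kappa=n/(2t)$. Integrating over unit intervals gives
$$\int_{\mathbb R}e^{-\kappa w(u)}du=\frac{2\,\Theta(\kappa)}{\kappa},\qquad \Theta(\kappa)=\sum_{k\in\mathbb Z}\frac{e^{-\kappa k^2}}{1-4k^2},$$
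and hence
$$\bar d_t=2d\Big(1-\frac{\kappa\,\Theta'(\kappa)}{\Theta(\kappa)}\Big).$$
For $D=3\cdot256^2$ and $d=16$, noise of 32 grey levels gives $\kappa=6$ and $\bar d_t\approx1.98\,d$.

**A ramp of varying brightness.** Fix $b=0$ and take the line $x_j(u)=u+j/n$, where $0\le j<n$. All its cells have the same length, and the coordinates increase by one in cyclic order. Cells $k$ steps apart have $H=n\,w(k/n)$. This equals $|k|$ for $|k|\le n$ and is larger otherwise. Since $\sum_ke^{-\lambda|k|}=\coth(\lambda/2)$, at every data point
$$\hat d_t=\frac{1}{t\sinh(1/(2t))}+O(e^{-n/(4t)}),\qquad 1\le t\le n .$$
The main term is $1.919$ at $\sqrt t=1$ and $1.995$ at $\sqrt t=2$. A large cube in a product of $d$ ramps shows that $2d$ cannot be lowered in Theorem 5.4.

**Axes and constant blocks.** Keep $b=0$. A coordinate axis has $H=k^2$, and Poisson summation gives $\hat d_t=1+O(e^{-t})$ for $t\ge1$. The line $u(1,\dots,1)\subset\mathbb R^n$ has $H=nk^2$, so $\hat d_t=O(e^{-n/(4t)})$ for $t\le n$.

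Products of the three kinds of lines give $d$-planes with a plateau at any integer from $0$ to $2d$. In particular, $d$ ramps and $2d$ axes share a plateau, so halving the estimate is not a valid general correction.

**A hidden cube.** Take any distribution on $\mathbb R^{D/2}$ and append $k$ constant blocks of size $D/(2k)$, with independent brightnesses uniform in $[0,1)$. This multiplies the data by a flat $k$-cube of side $\sqrt{D/(2k)}$. For $b=0$, the rounded distribution is the same as if we had appended zeros. On an aligned grid, therefore, no algorithm can detect $k$ dimensions of this extent.

**A circle of any dimension.** Fix $\alpha>2$ and $b=0$. For $2\le j\le J$, divide the circle of angles into $2^j$ equal dyadic arcs. To each arc, with centre $\theta_i$ and half-width $\varphi_i$, assign $m_j=\lceil4^{(J-j)/\alpha}\rceil$ coordinates equal to
$$x_i(\theta)=\tfrac13\big(\cos(\theta-\theta_i)-\cos\varphi_i\big).$$
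Then $D\asymp2^J$, with implied constants depending on $\alpha$. At each level $\sum_i\cos2\theta_i=\sum_i\sin2\theta_i=0$, so $x(\theta)$ traces a round circle of radius $\sqrt{D/18}$. Give it the uniform distribution.

The rounded coordinate is $0$ on its arc and $-1$ elsewhere. Two angles first separated at level $j$ thus have $H=2\sum_{l\ge j}m_l\asymp4^{(J-j)/\alpha}$. It follows that $\mu\{H\le R\}\asymp\min\{1,2^{-J}R^{\alpha/2}\}$ for $R\ge1$. Hence $Z_t\asymp2^{-J}t^{\alpha/2}$ for $1\le t\le D^{2/\alpha}$, and at almost every point
$$\hat d_{t,T}=\alpha+O_\alpha\big(1/\log(T/t)\big),\qquad1\le t<T\le D^{2/\alpha}.$$
So Theorem 5.4 needs flatness, and Theorem 5.3 needs a typical grid.

## 6 Conclusions

The zero-bias formula for flat uniform data survives quantization, up to a small relative error, once $\sqrt t\gg q\sqrt{D/d}$. This threshold cannot be improved. Below it, LIDL and FLIPD report twice the dimension of an evenly spread plane, and twice is the worst plateau that flat uniform data allow.

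Two directions remain open. We have not analyzed spectral methods, such as that of Stanczuk et al. (2024). It would also be useful to learn whether generative models can estimate Laplace-perturbed densities accurately enough to exploit Corollary 5.5.

## A Additional clarifications

**Why may the grid be treated as random?** For the uniform measure on a plane,
$$Z(\lambda)=\int_V\exp\Big(-\lambda\sum_i\big|\lfloor\xi_i+h_i\rfloor\big|^p\Big)dh,$$
where $\xi$ is the fractional part of $x+b$. Suppose that no nonzero integer vector is orthogonal to $V$, which holds for almost every $V$. By dominated convergence, the estimates are then continuous in $\xi\in[0,1]^D$. By Weyl's theorem, $\xi$ equidistributes as $x$ ranges over a growing ball of the plane. So for each fixed grid, averages over data points converge to $\mathbb E$.

**What does the model leave out?** It describes deterministic rounding of data that lie on a manifold. Independent sensor noise added before rounding is a different model. We also do not treat sampling or training error.

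## B The effective kernel

**Lemma B.1.** *Identity (3) holds, and for $|\theta|\le1$,*
$$\mathbb E\,e^{\theta(H(y)-W(y-x))}\le e^{2\theta^2W(y-x)} .$$
*In particular, $\operatorname{Var}H(y)\le4W(y-x)$.*

*Proof.* The coordinates are independent, so consider one of them. Write $|y_i-x_i|=k+a$ with $k$ an integer and $0\le a<1$. The absolute difference of the rounded values is $k+1$ with probability $a$, and $k$ otherwise. This proves (3).

If $k=0$, the centred log-moment generating function is at most $a(e^\theta-1-\theta)\le a\theta^2$. If $k\ge1$, then $(k+1)^p-k^p\le3k^{p-1}$, and Hoeffding's lemma bounds it by $\frac98\theta^2k^{2p-2}\le2\theta^2w(k+a)$. The variance bound follows by letting $\theta\to0$. ∎

*Proof of Theorem 4.1.* We compare $\mathbb E\log Z$ with $\log\mathbb EZ$, as is customary for disordered systems. Put $G=\lambda W(\cdot-x)$ and $X=G-\lambda H$. Let $\bar\pi\propto e^{-G}\mu$ and $\pi\propto e^{-\lambda H}\mu$ be probability measures, and write $\langle\cdot\rangle$ for the mean under $\bar\pi$. The hypothesis says that $\langle e^{G/2}\rangle\le e^m$. By Jensen's inequality,
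$$\langle G\rangle\le2m,\qquad\langle e^{aG}\rangle\le e^{2am}\quad(0\le a\le\tfrac12).\tag{6}$$

Consider the random convex function $\Lambda(\theta)=\log\langle e^{\theta X}\rangle$. It satisfies $\Lambda(0)=0$ and $\Lambda(1)=\log(Z/\bar Z)$. For $|\theta|\le2$, Jensen's inequality, Lemma B.1 and (6) give
$$0\le\mathbb E\Lambda(\theta)\le\log\langle e^{2\theta^2\lambda G}\rangle\le4\theta^2\lambda m .\tag{7}$$
This proves the first bound.

The variable $\Lambda'(0)=\langle X\rangle$ has mean zero and second moment at most $4\lambda\langle G\rangle\le8\lambda m$. By convexity,
$$\Lambda'(0)\le\Lambda(1)\le\Lambda'(1)\le\Lambda(2)-\Lambda(1).$$
So $\Lambda(1)-\Lambda'(0)$ and $\Lambda'(1)-\Lambda'(0)$ are nonnegative, with means at most $16\lambda m$. Hence $\mathbb E|\Lambda(1)|$ and $\mathbb E|\Lambda'(1)|$ are at most $C\varepsilon$, which proves the second bound. The relative entropy $\mathrm{KL}=\mathrm{KL}(\pi\|\bar\pi)=\Lambda'(1)-\Lambda(1)$ also has mean at most $16\lambda m$.

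By (1),
$$(\hat d-\bar d)/p=\int G\,d\pi-\langle G\rangle-\Lambda'(1).$$
Put $\Gamma(a)=\log\langle e^{a(G-\langle G\rangle)}\rangle$. The Gibbs variational inequality gives, for $a>0$,
$$\Big|\int G\,d\pi-\langle G\rangle\Big|\le\frac{\mathrm{KL}+\max\{\Gamma(a),\Gamma(-a)\}}a .\tag{8}$$
For $|a|\le1/(4m)$, (6) yields
$$\Gamma(a)\le\langle e^{aG}-1-aG\rangle\le\tfrac12a^2\langle G^2e^{G/(4m)}\rangle\le Ca^2m^2 .$$
Taking $a=\min\{1,\sqrt{\lambda m}\}/(4m)$ in (8) proves the third bound.

On a plane, convexity gives $W(2h)\ge2W(h)$. Thus $\bar Z(\lambda/2)\le2^d\bar Z(\lambda)$, and $m=d$ is allowed. We now use the varentropy inequality (see Fradelizi, Madiman, and Wang 2016): if $F$ is convex on $\mathbb R^d$, its variance under the probability density proportional to $e^{-F}$ is at most $d$. Applied to $F=(1-a)G$, it gives $\Gamma''(a)\le4d$ for $|a|\le\frac12$. So $\Gamma(a)\le2da^2$, and $a=\sqrt\lambda$ in (8) proves the last claim. ∎

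## C Typical grids

*Proof of Theorem 5.1.* The first assertion is part of Theorem 4.1. Let $\langle\cdot\rangle$ be the mean under the density proportional to $e^{-W(h)/(2t)}$ on $V$. We discard the coordinates with $\ell_i=0$. The definition of $\bar d_t$ and integration by parts give
$$\sum_i\langle w(h_i)\rangle=t\bar d_t,\qquad\sum_i\langle h_iw'(h_i)\rangle=2td .\tag{9}$$
With $k=\lfloor|u|\rfloor$ we have $w(u)=(2k+1)|u|-k(k+1)$.

*Tails.* The function $w(u)-u^2/2$ is nondecreasing in $|u|$. Our density is therefore that of the Gaussian $\gamma=\mathcal N(0,2tI_V)$, multiplied by a product of nonincreasing functions of the $|h_i|$. By the layer-cake formula, this product is a mixture of indicators of symmetric convex sets.

The Khatri–Šidák inequality states that $\gamma(A\cap S)\ge\gamma(A)\gamma(S)$ for a symmetric convex set $A$ and a symmetric slab $S$. Hence $|h_i|$ is stochastically dominated by $\sqrt{2t\ell_i}\,|g|$, where $g$ is standard normal. By Cauchy–Schwarz, $\mathbb E[g^2\mathbf 1_{|g|\ge a}]\le\sqrt3\,e^{-a^2/4}$. Summing over $i$, we obtain
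$$\sum_i\big\langle2h_i^2\,\mathbf 1_{|h_i|\ge M}\big\rangle\le7td\,e^{-M^2/(8t\ell)} .\tag{10}$$

*Proof of (4).* We have $uw'(u)-w(u)=k(k+1)$, which lies between $0$ and $2u^2\mathbf 1_{|u|\ge1}$. Subtract the identities (9) and use (10) with $M=1$.

*Proof of (5).* By (9),
$$t(\bar d_t-d)=\sum_i\big\langle w(h_i)-\tfrac12h_iw'(h_i)\big\rangle .$$
The integrand changes sign, but its averages over symmetric intervals do not. For $R=k+a>0$, with $k$ an integer and $0\le a<1$, direct integration gives
$$\chi(R):=\frac1R\int_0^R\Big(w(u)-\tfrac12uw'(u)\Big)du=\frac{k\,(1-2a(1-a))+a^2}{4(k+a)} .$$
In particular, $\frac1{16}\min\{R,1\}\le\chi(R)\le\frac14$.

Marginals of log-concave densities are log-concave (Prékopa 1973). So each $h_i$ has an even unimodal density, which is a mixture of uniform densities on intervals $[-R,R]$. It follows that
$$\frac1{16}\sum_i\big\langle\min\{|h_i|,1\}\big\rangle\le t(\bar d_t-d)\le\frac D4 .\tag{11}$$
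This gives the upper bound and shows that $\bar d_t\ge d$.

For $M\ge1$ we have $w(u)\le2M^2\min\{|u|,1\}+2u^2\mathbf 1_{|u|\ge M}$. Take $M^2=1+24t\ell$. Since $7e^{-3}<\frac12$, (9) and (10) give
$$td\le t\bar d_t\le2M^2\sum_i\big\langle\min\{|h_i|,1\}\big\rangle+\frac{td}2 .$$
Together with (11), this yields $\bar d_t-d\ge d/(64M^2)$. ∎

*Proof of Theorem 5.3.* Implied constants depend only on $d$ and $K$. We work in the slightly larger range $\lambda D\ge\frac12$. Put $M=\lambda LD$ and $N(v)=\|f'(0)v\|_1/D$, so that $\|v\|/K\le N(v)\le K\|v\|$. For $\|v\|\le M$, let
$$G(v)=\lambda W\big(Lf(v/M)-x\big).$$
The inequalities $|z|\le w(z)\le|z|+z^2$ and Taylor's formula give
$$G(v)\ge\|v\|/K,\qquad G(v)=N(v)+O\big(\|v\|^2/(\lambda D)\big).$$
The density at $v/M$ is $1+O(\|v\|/M)$. On the added part of $\mu$ we have $\lambda W\ge M/K$. For $j=0,1$, the function $z^je^{-z}$ and its derivative are $O(e^{-z/2})$ on $z\ge0$. Therefore
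$$M^d\int(\lambda W)^je^{-\lambda W}d\mu=\int_{\mathbb R^d}N^je^{-N}dv+O\Big(\frac1{\lambda D}\Big).$$

For $j=0$ the left side is also bounded below, as integration over a small ball in $v$ shows. Thus $\bar Z(\lambda)\asymp M^{-d}$. Using this at $\lambda$ and $\lambda/2$, we may take $m=O(1)$ in Theorem 4.1. Homogeneity gives $\int Ne^{-N}=d\int e^{-N}$, so $\bar d=pd+O(1/(\lambda D))$. Theorem 4.1 completes the proof. ∎

## D Arbitrary grids

Let $\Omega$ be the convex set of Theorem 5.4. For $x,y\in\Omega$ put
$$H(x,y)=\|Q(x)-Q(y)\|^2,\qquad B(x,R)=\{y\in\Omega:H(x,y)\le R\},\qquad v(x,R)=\mu(B(x,R)).$$
The function $\sqrt H$ is a pseudometric. All these quantities depend only on the grid cells of the points, and $\Omega$ meets finitely many cells.

The ratio $v(x,R)/v(x,r)$ can be arbitrarily large at individual points. We will show that it is $O((R/r)^d)$ at most points. Our starting point is the following result (Chazelle and Welzl 1989; Haussler 1995; see Matoušek 1999, Chapter 5).

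**Packing Lemma.** *Take at most $N$ half-spaces in $\mathbb R^d$, with repetitions allowed, and let $0<r\le N$. If every two points of a set are separated by at least $r$ of them, then the set has at most $C_d(N/r)^d$ elements.*

**Lemma D.1.** *Let $P$ be the convex hull of $n$ points of $B(x,R)$. Then $P\subset B(x,(d+1)R)$. Moreover, for $0<r\le R$, a subset of $P$ with pairwise values $H>r$ has at most $C_d(nR/r)^d$ elements.*

*Proof.* Rounding is monotone. So if $y$ is a convex combination of points $y^j$, then
$$|Q(y)_i-Q(x)_i|\le\max_j|Q(y^j)_i-Q(x)_i| .$$
By Carathéodory's theorem, $d+1$ points suffice. Squaring and summing over $i$ proves the first claim.

Let $a_i$ be the difference between the largest and smallest values of $Q(\cdot)_i$ on $P$. The same inequality gives $\sum a_i^2\le4nR$. The grid half-spaces that split $P$ number $\sum a_i\le4nR$. Exactly $\|Q(y)-Q(z)\|_1$ of them separate $y,z\in P$. If $r<1$, the Packing Lemma already gives the result, so assume $r\ge1$.

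Define the seminorm $|h|_*^2=\sum_{i:a_i\ge1}h_i^2$. The squared diameter of $P$ in this seminorm is at most $\sum_{a_i\ge1}(a_i+1)^2\le16nR$. An integer $k$ with $|k|<|u|+1$ satisfies $k^2\le|k|+2u^2$, so on $P$
$$H(y,z)\le\|Q(y)-Q(z)\|_1+2|y-z|_*^2 .$$

On the plane of $\Omega$, write $|h|_*^2=\sum_j\zeta_j(h)^2$ with at most $d$ linear forms $\zeta_j$. Add to our family the half-spaces $\{\zeta_j\ge k/(4\sqrt{dr})\}$, $k\in\mathbb Z$, that split $P$. There are at most $d(16\sqrt{dnRr}+1)\le C_dnR$ of them.

If $H(y,z)>r$, then either more than $r/2$ grid half-spaces separate $y$ and $z$, or $|y-z|_*^2>r/4$. In the second case some $\zeta_j$ differs by more than $\sqrt{r/(4d)}$, so at least $\lfloor2r\rfloor$ added half-spaces separate them. The Packing Lemma applies with separation $r/2$. ∎

**Lemma D.2.** *Put $\eta=1/(d^2+1)$. For $0<r\le R$ and $v_0>0$, the set $E=\{y\in B(x,R):v(y,r)\le v_0\}$ satisfies*
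$$\mu(E)\le C_d\big(v_0(R/r)^d\big)^{\eta}\;v\big(x,(d+1)R\big)^{1-\eta}.$$

*Proof.* Assume $\mu(E)>0$. By Lemma D.1, the convex hull $A$ of $E$ lies in $B(x,(d+1)R)$. Put $\delta=\mu(E)/(2\mu(A))$.

There is a polytope $P\subset A$ with $n\le C_d\delta^{-d}$ vertices and $\mu(A\setminus P)\le\delta\mu(A)$. Indeed, by John's theorem we may choose affine coordinates in which the closure of $A$ lies between the centred balls of radii $1$ and $d$. Comparing support functions shows that the hull of a $(\delta/d)$-net of $A$ contains $(1-\delta/d)A$.

Choose a maximal subset of $E\cap P$ with pairwise values $H>r$. The balls $B(\cdot,r)$ around its points cover $E\cap P$, and each has measure at most $v_0$. Lemma D.1, used with $(d+1)R$ in place of $R$, gives
$$\tfrac12\mu(E)\le C_d(nR/r)^dv_0\le C_d\big(\mu(A)/\mu(E)\big)^{d^2}(R/r)^dv_0 .$$
Rearranging proves the claim. ∎

**Proposition D.3.** *For $0<r\le R$ and $K\ge2$,*
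$$\mu\big\{x:v(x,R)>K(R/r)^dv(x,r)\big\}\le C_dK^{-\eta^2}.$$

*Proof.* We ignore the null set where $v(x,r)=0$. For $j\ge0$ put
$$R_j=(4d+4)^jR,\qquad K_j=K^{(1+\eta)^j},\qquad g_j(x)=\frac{v(x,R_j)}{(R_j/r)^d\,v(x,r)} .$$
On the set in question $g_0>K_0$, while $g_j\to0$ because $\mu$ is finite. The set is therefore covered by the sets
$$S_j=\{g_j>K_j,\ g_{j+1}\le K_{j+1}\}.$$

For $x\in S_j$, let $E_j(x)=\{y\in B(x,4R_j):v(y,r)\le v(x,r)\}$. Lemma D.2 gives
$$\mu(E_j(x))\le C_d\,\frac{g_{j+1}(x)^{1-\eta}}{g_j(x)}\,v(x,R_j)\le C_dK_j^{-\eta^2}v(x,R_j).$$

Choose $x_1\in S_j$ that maximizes $v(\cdot,r)$, remove $B(x_1,4R_j)$ from $S_j$, and repeat. The process ends because there are finitely many cells. The sets $E_j(x_k)$ cover $S_j$. The balls $B(x_k,R_j)$ are disjoint, by the triangle inequality for $\sqrt H$. Hence $\mu(S_j)\le C_dK_j^{-\eta^2}$, and summing over $j$ completes the proof. ∎

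*Proof of Theorem 5.4.* We have
$$Z_t(x)\ge e^{-1/2}v(x,t),\qquad Z_T(x)\le\sum_{j\ge1}e^{-(j-1)/2}v(x,jT).$$
For each $j\ge1$, apply Proposition D.3 with $r=t$, $R=jT$ and threshold $Ke^{j/4}$. Outside a set of total measure at most $C_dK^{-\eta^2}$, we obtain
$$Z_T(x)\le C_dK\,(T/t)^dZ_t(x).$$
By (2), the variable $\frac12(\hat d_{t,T}-2d)\log(T/t)$ therefore has an exponential upper tail under $\mu$, with constants depending only on $d$. Integrating this tail proves the theorem. ∎
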